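# Alternating Bregman Projections Converge: A Proof without Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Schuurmans base their training method for latent variable models on a theorem that alternating minimization of a jointly convex Bregman divergence converges to an optimal pair. We give a short proof of this theorem. It evaluates one identity at two points and cancels the common term, and it never differentiates the divergence. We also examine their application to feasibility. That claim is false as printed, and we give a direct proof of a corrected version.

**Index Terms** — Bregman divergence, alternating minimization, five points property, compensation identity, iterative scaling, latent variables.

## 1 Introduction

Many methods for learning from incomplete data alternate between completing the data from the current model and refitting the model to the completed data. Often both steps minimize the same divergence, each in one argument. Wang and Schuurmans [16] use such a scheme for their *latent minimum Bregman divergence* (LMB) principle. Their central result (Theorem 1 of [16]) says that, for a jointly convex divergence and two closed convex sets, both sequences of iterates converge and the limits form an optimal pair. From it they deduce that their AM-IS algorithm finds feasible models (Theorem 2 of [16]).

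The established proof goes back to Csiszár and Tusnády [8]. It was carried over to Bregman divergences by Eggermont and LaRiccia [10]; see also [4, 6, 7]. It proves a "three points" and a "four points" inequality separately. Together these take two first-order optimality conditions, a tangent plane inequality and two expansions of the divergence. For continuous variables one must also justify differentiating an integral in each argument, and the derivative in the second argument involves $\phi''$.

We replace all of this by one identity, used twice, and one limit. The calculation gives the five points inequality directly, and that inequality contains the other two as degenerate cases. Convergence of the values and of both sequences is then read off a single chain of inequalities. Infinite divergences and boundary values are allowed, and one of the five assumptions of [16] is not needed.

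Several ingredients are known. The five points inequality is from [8], in the form given in [6, 13]. The identity is the compensation identity of information theory [15], whose Bregman form is used in [3]. Comparing along a segment and dividing by its parameter is standard for proximal steps [1, Ch. 4]. Our final step is a condensed form of the usual Fejér monotonicity argument [4, 8, 16].

Closest in spirit is the work of Léger and Aubin-Frankowski [13], who derive the five points inequality for $C^4$ costs of nonnegative cross-curvature. Nonsmooth versions of their conditions are developed in [2, 14]. In that language, our identity says that a Bregman divergence has zero cross-curvature. What we add is the elementary calculation in Lemma 1, which needs none of this theory.

## 2 Bregman divergences and the LMB principle

Let $\phi$ be continuous and strictly convex on an interval $I$, and differentiable in its interior. At an endpoint, $\phi'$ is the one-sided derivative, which may be infinite, and $0\cdot\infty=0$. For $I$-valued functions on a $\sigma$-finite measure space $(\mathcal X,\mu)$, put

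$$\Delta(a;b)=\phi(a)-\phi(b)-\phi'(b)(a-b),\qquad B(p;q)=\int\Delta(p(x);q(x))\,\mu(dx).$$

Functions that agree almost everywhere are identified. Then $B(p;q)\in[0,\infty]$, and $B(p;q)=0$ exactly when $p=q$.

Let $\mathcal S$ be a closed convex set of such functions in a Hausdorff topological vector space. In Section 3 we assume the following on $\mathcal S$.

- **(A1)** $B$ is jointly convex.
- **(A2)** $B$ is jointly lower semicontinuous.
- **(A3)** The level sets $\{q:B(p;q)\le\ell\}$, $\ell<\infty$, are sequentially compact.
- **(A4)** If $q^k\to p$, then $B(p;q^k)\to0$.

These are four of the five assumptions of [16]. There the level sets are called bounded, and the proof uses this to mean that convergent subsequences exist. We have written that meaning into (A3). For finite $\mathcal X$ the two agree, and in general boundedness alone is not enough (Remark 1).

In the latent variable setting $x=(y,z)$, and only $y$ is observed, with finitely supported empirical distribution $\tilde p$. Given features $f_1,\dots,f_N$ and a default model $q_0$, the LMB principle minimizes $B(q;q_0)$ over the *feasible* models, meaning those that satisfy

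$$\int f_i\,q\,d\mu=\sum_y\tilde p(y)\int f_i(y,z)\,q(z|y)\,\mu(dz),\qquad i=1,\dots,N. \tag{1}$$

## 3 Convergence of alternating projections

Let $\mathcal P,\mathcal Q\subset\mathcal S$ be nonempty, closed and convex.

**Definition 1.** A *backward projection* of $q$ is a minimizer of $B(\cdot\,;q)$ over $\mathcal P$. A *forward projection* of $p$ is a minimizer of $B(p;\cdot)$ over $\mathcal Q$.

As in [16], the projections called for by the algorithm are taken to exist, and a forward projection at finite divergence is taken to be unique. Uniqueness follows from the strict convexity of $B(p;\cdot)$ assumed there.

**Alternating minimization (AM) algorithm.** Start from $q^0\in\mathcal Q$ with $B(p;q^0)<\infty$ for some $p\in\mathcal P$. For $k\ge0$, let $p^k$ be the backward projection of $q^k$, and let $q^{k+1}$ be the forward projection of $p^k$. ∎

No step increases the divergence, so $B(p^k;q^k)$ and $B(p^k;q^{k+1})$ are finite.

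The identity we need is the following. Fix $p,u\in\mathcal S$ and $0<t<1$, and let $p_t=(1-t)p+tu$. Then

$$(1-t)B(p;s)+tB(u;s)=B(p_t;s)+J\qquad\text{for every }s\in\mathcal S, \tag{2}$$

where $J=\int[(1-t)\phi(p)+t\phi(u)-\phi(p_t)]\,d\mu$ **does not depend on $s$**.

Indeed, (2) holds pointwise because $\Delta(a;b)-\phi(a)$ is affine in $a$. Where $\phi'(s(x))$ is infinite, both sides are $0$ if $p(x)=u(x)=s(x)$, and both are $\infty$ otherwise. All four integrands are nonnegative, so the pointwise identity can be integrated.

**Lemma 1. (Five points property)** *Let $r\in\mathcal S$. Let $p$ be a backward projection of $r$, and let $q$ be a forward projection of $p$ with $B(p;q)<\infty$. Then for all $u\in\mathcal P$ and $v\in\mathcal Q$,*

$$B(p;r)+B(u;q)\le B(u;r)+B(u;v).$$

*Proof.* We may assume that the right side is finite, so $B(p;r)\le B(u;r)<\infty$. Since $p_t\in\mathcal P$, we have $B(p_t;r)\ge B(p;r)$. Hence (2) at $s=r$ gives

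$$J\le t\,[B(u;r)-B(p;r)].$$

Let $q_t=(1-t)q+tv\in\mathcal Q$. Using in turn the minimality of $q$, (2) at $s=q_t$, and (A1),

$$(1-t)B(p;q)+tB(u;q_t)\;\le\;B(p_t;q_t)+J\;\le\;(1-t)B(p;q)+tB(u;v)+J.$$

Cancel $(1-t)B(p;q)$, insert the bound on $J$, and divide by $t$:

$$B(u;q_t)\le B(u;v)+B(u;r)-B(p;r).$$

Now let $t\to0$ and use (A2). ∎

Call $(u,v)\in\mathcal P\times\mathcal Q$ *optimal* if $B(u;v)=m:=\inf_{\mathcal P\times\mathcal Q}B$.

**Theorem 1.** *Suppose that some optimal pair $(u,v)$ has $B(u;q^k)<\infty$ for some $k$. Then $p^k\to p^\infty\in\mathcal P$ and $q^k\to q^\infty\in\mathcal Q$, where*

$$B(p^\infty;q^\infty)=\min_{p\in\mathcal P,\,q\in\mathcal Q}B(p;q).$$

*Proof.* For every optimal pair $(u,v)$ and every $k$,

$$B(u;q^{k+1})\;\le\;m+B(u;p^k)\;\le\;B(p^k;q^k)+B(u;p^k)\;\le\;B(u;q^k). \tag{3}$$

The outer inequalities are Lemma 1, because $p^k$ is its own projection onto $\mathcal P$ in either direction. For the first, take $(r,p,q)=(p^k,p^k,q^{k+1})$. For the last, take $(r,p,q)=(q^k,p^k,p^k)$, with $\mathcal P$ in place of $\mathcal Q$ and $u$ in place of $v$. Thus all the terms of (3) decrease to a common limit in $[0,\infty]$.

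For the pair in the hypothesis this limit is finite. So $B(p^k;q^k)\to m$, and $p^k$ and $q^k$ eventually lie in one level set of $B(u;\cdot)$. By (A3), a subsequence of $(p^k,q^k)$ converges to some $(p^\infty,q^\infty)\in\mathcal P\times\mathcal Q$. This pair is optimal by (A2).

Now apply (3) to $(p^\infty,q^\infty)$. By (A4) along the subsequence, the common limit is $m$. Hence, along the whole sequence,

$$B(p^\infty;p^k)\to0\qquad\text{and}\qquad B(p^\infty;q^k)\to m.$$

By (A2), every subsequential limit $(p,q)$ satisfies $B(p^\infty;p)=0$ and $B(p^\infty;q)\le m$. So $p=p^\infty$, and $q=q^\infty$ by uniqueness of the forward projection. A sequence in a sequentially compact set with only one subsequential limit converges. ∎

This completes the proof. The next two remarks show that nothing has been lost in the statement.

**Remark 1.** Compactness in (A3) cannot be weakened to norm boundedness. For $\phi(t)=t^2$ on $\ell^2$, all five assumptions of [16] hold in the norm topology. Yet Hundal [11] constructed a closed hyperplane and a closed convex cone that intersect, and a starting point from which their alternating projections do not converge in norm. Simpler examples are given in [5].

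**Remark 2.** The hypothesis of Theorem 1 is used without mention in [16], whose proof picks an optimal pair and treats its divergence from the iterates as finite. It is also *necessary*: if the conclusion holds, then (A4) and (3) make $B(p^\infty;q^k)$ finite for large $k$.

**Remark 3.** Convergence of the values needs only (A1) and (A2). Summing Lemma 1 with $(r,p,q)=(q^k,p^k,q^{k+1})$ over $0\le k\le n$ gives the familiar rate (compare [13, Theorem 2.3])

$$B(p^n;q^n)\le B(u;v)+\frac{B(u;q^0)}{n+1}\qquad(u\in\mathcal P,\ v\in\mathcal Q).$$

## 4 The AM-IS algorithm and feasibility

In this section $\mathcal S$ consists of the $I$-valued functions in some $L^\rho(\mu)$, and the features lie in the space with the conjugate exponent. Let $\mathcal M$ be the set of $p\in\mathcal S$ with $y$-marginal $\tilde p$. Write

$$\mathcal L(q,h)=(\phi')^{-1}(\phi'(q)+h),\qquad F=\sum_i|f_i|,\qquad\sigma_i=\operatorname{sign}f_i,$$

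and let $\mathcal E$ be the set of additive models $\mathcal L(q_0,\sum_i\lambda_if_i)$.

An *iterative scaling step* from $q$ with target $p$ chooses numbers $\delta_i$ so that

$$r_i=\mathcal L(q,\delta_i\sigma_iF)\quad\text{satisfies}\quad\int f_i\,r_i\,d\mu=\int f_i\,p\,d\mu, \tag{4}$$

and returns $q^+=\mathcal L(q,\sum_i\delta_if_i)$.

**AM-IS algorithm.** Start from $q^0\in\mathcal E$. Let $p^k$ be the backward projection of $q^k$ onto $\mathcal M$. Run scaling steps from $q^k$ with target $p^k$, and let $q^{k+1}$ be their limit. We also allow stopping after any positive number of steps. ∎

We take the algorithm to be well defined: $B(p^0;q^0)<\infty$, and the models and the functions $r_i$ exist in $\mathcal S$, with values in the interior of $I$.

Theorem 2 of [16] asserts that AM-IS satisfies (1) in the limit. Its proof applies Theorem 1 to the closures of $\mathcal M$ and $\mathcal E$. But $\mathcal E$ need not be convex, and the assertion can fail even when it is.

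**Example.** Let $\phi(t)=t^2$, $q_0=0$ and $\mathcal X=\{1,2,3\}\times\{1,2\}$. Let $f_1$ be the indicator of $\{(1,1),(1,2),(2,1)\}$, let $f_2=1-f_1$, and let $\tilde p=(6,10,2)/18$. With rows indexed by $y$, put

$$p=\frac1{18}\begin{pmatrix}3&3\\6&4\\1&1\end{pmatrix}\in\mathcal M,\qquad q=\frac1{18}\begin{pmatrix}4&4\\4&2\\2&2\end{pmatrix}\in\mathcal E.$$

The difference $p-q$ is orthogonal to $\mathcal E=\operatorname{span}(f_1,f_2)$ and to the matrices with zero row sums. These two subspaces meet only in $0$, so $(p,q)$ is the unique optimal pair. One scaling step is the orthogonal projection onto $\mathcal E$, so Theorem 1 gives $q^k\to q$ from every start. But for $f_1$ the left side of (1) is $2/3$, while the right side is $\frac6{18}+\frac{10}{18}\cdot\frac46=\frac{19}{27}$.

The cause is that the backward projection changes the conditional distribution, contrary to Lemma 4 of [16] for this $\phi$. The right side of (1) should use the conditional of the backward projection, which makes it $\int f_i\,p^k\,d\mu$. This is how the constraint is used in the proof of Theorem 3 of [16].

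We prove this version directly, without Theorem 1, joint convexity, convexity of $\mathcal E$, or a convergence theorem for iterative scaling. We use the remaining assumption of [16]:

- **(A5)** If $(q^k)$ is bounded and $B(s^k;q^k)\to0$, then $\|s^k-q^k\|\to0$.

The bound (6) below is a form of the auxiliary function bound of [9]. Summing decrements to control the moments parallels the analysis of EM in [12].

**Theorem 2.** *Assume (A2) and (A5). If the AM-IS models $q^k$ are bounded, in particular if they converge, then $\int f_i\,(p^k-q^k)\,d\mu\to0$ for each $i$.*

*Proof.* Consider one scaling step. Let $w_i=|f_i|/F$, with $w_i=1/N$ where $F=0$. Then $\sum_iw_i=1$ and $\phi'(q^+)=\sum_iw_i\phi'(r_i)$. The definition of $\Delta$ gives

$$\Delta(a;b)-\Delta(a;c)=\Delta(c;b)+(\phi'(c)-\phi'(b))(a-c). \tag{5}$$

Average (5) with the weights $w_i$, first at $(a,b,c)=(p,r_i,q^+)$ and then at $(p,q,r_i)$. This gives, pointwise,

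$$\Delta(p;q^+)\le\sum_iw_i\Delta(p;r_i)=\Delta(p;q)-\sum_iw_i\Delta(r_i;q)-\sum_i\delta_if_i\,(p-r_i).$$

The last sum has integral zero by (4). Put $s_i=q+w_i(r_i-q)$. By convexity, $\Delta(s_i;q)\le w_i\Delta(r_i;q)$. Therefore

$$B(p;q^+)+\sum_iB(s_i;q)\le B(p;q). \tag{6}$$

Let $s_i^k$ come from the first scaling step of round $k$. By (6) and (A2), neither the later steps nor the passage to their limit increases the divergence. The next backward projection does not increase it either. So

$$\sum_iB(s_i^k;q^k)\le B(p^k;q^k)-B(p^{k+1};q^{k+1})\to0.$$

By (4), (A5) and Hölder's inequality,

$$\int f_i\,(p^k-q^k)\,d\mu=\int\sigma_iF\,(s_i^k-q^k)\,d\mu\to0.\qquad∎$$

For the generalized Kullback–Leibler divergence this gives (1) itself, with no boundedness hypothesis. For probability models, this case is treated through EM in [17].

**Corollary 1.** *Let $\phi(t)=t\log t$ and $\rho=1$, and let $y$ range over a countable set with counting measure. Then the difference between the two sides of (1) at $q^k$ tends to zero, and every limit point of $(q^k)$ is feasible.*

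*Proof.* Fatou's lemma gives (A2). The inequality $(\sqrt a-\sqrt b)^2\le\Delta(a;b)$ and Cauchy–Schwarz give (A5). By the log-sum inequality, $p^k=\tilde p(y)\,q^k(z|y)$ and

$$\sum_y\Delta(\tilde p(y);q^k(y))=B(p^k;q^k)\le B(p^0;q^0).$$

This bounds $\|q^k\|_1$, so Theorem 2 applies. It also keeps $q^k(y)$ away from zero on the support of $\tilde p$, so both sides of (1) pass to $L^1$ limits. ∎

## 5 Summary

Convergence of alternating Bregman projections follows from joint convexity and the fact that the gap $J$ in (2) is the same at every reference point. Evaluating it at two points gives the five points inequality, and the chain (3) then gives the convergence theorem of [16]. The feasibility claim of [16] fails as printed for the squared distance. It holds for bounded runs once the constraint is stated with the backward projection, and it holds in its original form for the generalized Kullback–Leibler divergence with bounded features and discrete observations.
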